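# Generalization and Convergence of FedIIR via Direct Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo et al. (2023) support their federated method FedIIR with a risk bound for non-participating clients and two convergence theorems. We give short, self-contained proofs of the risk bound and of corrected convergence theorems. The risk bound follows from one coupling and one identity, at full strength and with the optimal constant. For convergence, a single lemma replaces the original eight, and Moral-smoothness is no longer assumed. The printed convergence theorems are false in general, because they omit a bias term and understate a noise coefficient. Our bounds hold under the original step-size conditions, recover the printed constants apart from these two corrections, and come with examples showing that both corrections are necessary.

## 1. Introduction

A model trained by **federated learning** is often deployed on clients that took no part in training. FedIIR (Guo et al., 2023) pursues this **out-of-distribution generalization** by penalizing the gap between local and global gradients. Its main theoretical results are Theorem 3, which bounds the risk on affine combinations of participating clients, and Theorems 4 and 5, which concern convergence. We keep this numbering.

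**Question** *How much machinery do these guarantees require?*

**A Term-by-Term Perspective** The only proofs we know are the original ones. For generalization, they maximize over the affine weights, insert a hybrid distribution between two clients, and estimate the two resulting errors. For convergence, they use five technical lemmas, a server-update bound, an unrolled drift recursion, and a progress lemma.

**A Direct Perspective** We instead compare each object directly with a reference. Two clients can be coupled so that they present the same example with controlled probability. A local direction can be compared with the client's gradient at the start of the round. This keeps the alignment penalty intact, so Hessians at different points are never compared. The tools are standard and are credited in Appendix A. Our contributions are as follows.

1. We prove the risk bound in a few lines, for arbitrary client weights and with a constant that cannot be improved.
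2. We derive both convergence results from one lemma, with fewer assumptions and no drift recursion.
3. We show that the printed convergence statements cannot be proved in full, locate the two invalid steps, and give the necessary corrections.

## 2. Preliminaries

In this section, we fix notation and recall the algorithm.

**Notation** Participating clients $c\in\mathcal C_{\rm par}$ are drawn from $\mathcal Q_{\rm par}$, and client $c$ has data $(X^c,Y^c)\sim\mathbb P_c$. A model is $f=w\circ\Phi$, where $\Phi$ takes values in $\mathbb R^n$. For a loss $\ell\ge0$, write
$$\mathcal R_c(f)=\mathbb E\,\ell(f(X^c),Y^c),\qquad \mathcal R(f)=\mathbb E_{c\sim\mathcal Q_{\rm par}}\mathcal R_c(f).$$
Norms are Euclidean for vectors and operator norms for matrices.

**FedIIR** As in the original convergence analysis, $\Phi$ is fixed and the classifier parameter $\omega$ is trained. The empirical risks are $R_c(\omega)$ and $R=\mathbb E_cR_c$, with $\nabla R=\mathbb E_c\nabla R_c$ and $R^*=\inf R>-\infty$.

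Round $t$ starts at $\omega=\omega^{t-1}$ and draws a fresh sample $\mathcal C$ of $C$ clients. Averages over $\mathcal C$ are assumed unbiased for averages under $\mathcal Q_{\rm par}$. This covers independent draws from $\mathcal Q_{\rm par}$ and, for uniform weights, sampling without replacement. Put
$$g_c=\nabla R_c(\omega),\qquad \bar g=\frac1C\sum_{c\in\mathcal C}g_c .$$
Each sampled client starts at $x_{c,0}=\omega$. For $0\le k<K$, it draws a fresh independent mini-batch $\zeta$ and sets $x_{c,k+1}=x_{c,k}-\eta_ld_{c,k}$, where
$$d_{c,k}=\nabla R_c(x_{c,k};\zeta)+\gamma\nabla^2R_c(x_{c,k};\zeta)\big(\nabla R_c(x_{c,k};\zeta)-\bar g\big),\qquad\gamma\ge0 .$$
A bar denotes the average over $c\in\mathcal C$ and $0\le k<K$. The server sets
$$\omega^t=\omega-\tilde\eta\,\bar d,\qquad \tilde\eta=K\eta_g\eta_l .$$

## 3. The Proposed Comparisons

In this section, we describe the two comparisons behind the proofs.

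### 3.1. Comparing Two Clients

Let the labels be binary. Let $w_c^*(z)=\mathbb E[Y^c\mid\Phi(X^c)=z]$, fixed as a $[0,1]$-valued function on the union $\mathrm U$ of the supports of the variables $\Phi(X^{c'})$, $c'\in\mathcal C_{\rm par}$.

**Definition 1** (Prediction Disagreement and Covariate Shift; Guo et al., 2023). Set
$$\mathcal I=\sup_{z\in\mathrm U}\sup_{c,c'}|w_c^*(z)-w_{c'}^*(z)|,\qquad \rho=\sup_{c,c'}\sup_S|\mathbb P(X^c\in S)-\mathbb P(X^{c'}\in S)| .$$

Both quantities bound the probability that a coupling fails: $\rho$ for the inputs, and $\mathcal I$ for the labels once the inputs agree.

### 3.2. Comparing a Local Step with the Initial Gradient

Write $H_{c,k}=\nabla^2R_c(x_{c,k})$. With exact derivatives, the local direction would be $\nabla R_c(x_{c,k})+\gamma H_{c,k}(\nabla R_c(x_{c,k})-\bar g)$. Let $\xi_{c,k}$ be the deviation of $d_{c,k}$ from this value. Adding and subtracting $g_c$ gives
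$$d_{c,k}=g_c+\underbrace{\gamma H_{c,k}(g_c-\bar g)}_{\text{bias }b_{c,k}}+\underbrace{(I+\gamma H_{c,k})\big(\nabla R_c(x_{c,k})-g_c\big)}_{\text{drift }e_{c,k}}+\xi_{c,k}.\tag{1}$$

**Definition 2** (Alignment Bias). Let $B$ be any constant such that $\|\mathbb E[\bar b\mid\omega^{t-1}]\|\le B$ in every round.

Under the assumptions below, $B=\gamma LG$ is always admissible (see (4)). Since $\sum_{c\in\mathcal C}(g_c-\bar g)=0$, we may take $B=0$ if $C=1$ or if all clients share one constant Hessian.

## 4. Theoretical Analysis

In this section, we state the results. Their proofs are in Appendices B and C.

### 4.1. Generalization Analysis

Let $N=|\mathcal C_{\rm par}|$ be finite, and let $\pi_c$ be the weight of client $c$ under $\mathcal Q_{\rm par}$. For $\nu\ge0$, define
$$\Lambda_\nu=\Big\{\lambda:\lambda_c\ge-\nu,\ \sum_c\lambda_c=1\Big\},\qquad \mathcal R_\lambda=\sum_c\lambda_c\mathcal R_c .$$

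**Theorem 3.** *If $\mathcal Y=\{0,1\}$ and $0\le\ell\le M$, then every $f=w\circ\Phi$ satisfies*
$$\sup_{\lambda\in\Lambda_\nu}\mathcal R_\lambda(f)\le\mathcal R(f)+\big(1-\min_c\pi_c+(N-1)\nu\big)\,M\,(\mathcal I+\rho-\mathcal I\rho).$$

The last term is at most $(1+N\nu)M(\mathcal I+\rho)$, which gives the original theorem.

### 4.2. Convergence Analysis

Each assumption below is implied by its counterpart in Guo et al. (2023).

**Assumption B** (Smoothness). Every $R_c$ is twice differentiable with $\|\nabla^2R_c\|\le L$, where $L>0$.

**Assumption C** (Heterogeneity). For all $\omega$, $\mathbb E_c\|\nabla R_c(\omega)-\nabla R(\omega)\|^2\le G^2$.

**Assumption D** (Noise). The mini-batch versions of $\nabla R_c$, $\nabla^2R_c$ and $\nabla^2R_c\nabla R_c$ are unbiased, each with mean squared error at most $\sigma^2$.

**Assumption E** ($\mu$-PL Inequality). For some $\mu>0$, $\|\nabla R\|^2\ge2\mu(R-R^*)$ everywhere.

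The original analysis also assumes Moral-smoothness, meaning that $\nabla^2R_c\nabla R_c$ is $L$-Lipschitz. We do not need it. Define
$$\kappa=1+\gamma L,\quad \tau=L\tilde\eta,\quad h=\kappa KL\eta_l,\quad p=\kappa^2(2\tau+18h^2),\quad q=\frac{2\tau}{CK}+18h^2 .$$
Our step-size condition and error level are
$$0<\alpha\le\tfrac12-p-q\gamma^2\sigma^2,\qquad \Gamma=pG^2+q\sigma^2\big((1+\gamma)^2+\gamma^2G^2\big)+B^2 .\tag{2}$$

**Theorem 4.** *Under Assumptions B–E, condition (2), and $2\alpha\mu\tilde\eta\le1$,*
$$\mathbb E[R(\omega^t)-R^*]\le(1-2\alpha\mu\tilde\eta)^t\,[R(\omega^0)-R^*]+\frac{\Gamma}{2\alpha\mu}.$$

**Theorem 5.** *Under Assumptions B–D and condition (2),*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla R(\omega^{t-1})\|^2\le\frac{R(\omega^0)-R^*}{\alpha\tilde\eta T}+\frac\Gamma\alpha .$$
*For $\eta_l=1/(\sqrt TKL)$, $\eta_g=\sqrt{CK}$ and large $T$, one may take $\alpha=1/4$. The right side is then*
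$$\frac{4L(R(\omega^0)-R^*)}{\sqrt{TCK}}+\frac{8\sqrt{CK}\,\kappa^2G^2}{\sqrt T}+\frac{8\sigma^2((1+\gamma)^2+\gamma^2G^2)}{\sqrt{TCK}}+4B^2+\mathcal O(1/T).$$

Thus the rate is $\mathcal O(1/\sqrt T)$ whenever $B=0$ or $\gamma=\mathcal O(T^{-1/4})$.

**Comparison with the printed bounds** The full statements of Guo et al. (their Theorems 4\* and 5\*) are these two inequalities with $\Gamma$ replaced by
$$\Gamma_0=\eta_l(\beta_1G^2+\beta_2\gamma^2\sigma^2+\beta_3\gamma^2G^2\sigma^2).$$
With $r=18h^2+288(1+\gamma^2)\tau(KL\eta_l)^2$, their coefficients read
$$\eta_l\beta_1=4\tau(2\kappa^2+\gamma^2L^2)+r(4\kappa^2+\gamma^2L^2),\qquad \eta_l\beta_2=\frac{8\tau}{CK}+4r,\qquad \eta_l\beta_3=\frac{4\tau}{CK}+r .$$
Their side condition and choice of $\alpha$ amount to
$$0<\alpha<\tfrac12-\eta_l(\beta_1+\beta_3\gamma^2\sigma^2).\tag{3}$$

**Corollary 6.** *Condition (3) implies (2) with the same $\alpha$, and*
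$$\Gamma\le\eta_l\Big(\beta_1G^2+\beta_2\big(\tfrac{1+\gamma}2\big)^2\sigma^2+\beta_3\gamma^2G^2\sigma^2\Big)+B^2 .$$
*Hence, under the original hypotheses, both printed inequalities hold verbatim:*

*i) with the same $\alpha$, if $B=0$ and either $\gamma\ge1$ or $\sigma=0$;*

*ii) with $\alpha$ replaced by $\alpha\min\{1,\Gamma_0/\Gamma\}$, whenever $\Gamma_0>0$.*

If the printed $\alpha$ is read as any positive number that may depend on the step-sizes, this proves the printed inequalities in every case except $\gamma=G=0<\sigma$. In that case they are false. Such an $\alpha$ does not yield the printed $\mathcal O(1/\sqrt T)$ rate, which is also false in general. Section 5 proves both claims.

## 5. Examples

In this section, we answer two questions. **Q1**: Can the constant in Theorem 3 be lowered? **Q2**: Can either correction in Corollary 6 be dropped?

### 5.1. Sharpness of the Risk Bound

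Fix $\mathcal I,\rho\in[0,1]$ and $N\ge2$, and let client 1 have the smallest weight. Take $\mathcal X=\{0,1\}$, $\Phi(x)=f(x)=x$ and $\ell(\hat y,y)=M|\hat y-y|$. Client 1 has
$$\mathbb P(X^1=1)=\rho,\qquad w_1^*(0)=\mathcal I,\qquad w_1^*(1)=0.$$
Every other client has $X^c=0$ and $w_c^*\equiv0$.

Then $\mathcal R_1=M(\rho+(1-\rho)\mathcal I)$ and all other risks vanish. Choosing $\lambda_c=-\nu$ for $c\ne1$ gives equality in Theorem 3. The answer to **Q1** is no.

### 5.2. Necessity of the Corrections

**The bias term.** Fix a smooth, compactly supported $\varphi:\mathbb R\to\mathbb R$ with $\varphi(\omega)=1-\omega$ on $[0,1]$. Take two equally weighted clients with
$$R_\pm(\omega)=\frac{\omega^2}2\pm\int_0^\omega\varphi+\int_{\mathbb R}|\varphi| .$$
Use exact gradients, $K=1$, and both clients in every round. Assumptions B–E hold with $\sigma=0$, $\mu=1$ and absolute constants $L,G$, and each client has $|R_\pm'-R'|\le G$. Moral-smoothness holds too, because $R_\pm''R_\pm'-\omega$ is smooth and compactly supported.

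The server direction is $\bar d=\omega+\gamma\varphi(\omega)\varphi'(\omega)$. For $\gamma>0$, it vanishes at $\omega^0=\gamma/(1+\gamma)$. Started there, FedIIR never moves, so
$$\|\nabla R(\omega^t)\|^2=2(R(\omega^t)-R^*)=\frac{\gamma^2}{(1+\gamma)^2}$$
for all $t$ and all step-sizes. This contradicts the printed $\mathcal O(1/\sqrt T)$ rate. With $\eta_g=1$, $\alpha=1/4$ and small $\eta_l$, it also contradicts both printed inequalities after enough rounds, since $\Gamma_0\to0$ as $\eta_l\to0$. For $\gamma\le1$, it matches $B^2=\gamma^2L^2G^2$ up to an absolute constant.

**The noise coefficient.** Take one client, $K=1$, and $R(\omega;\zeta)=(\omega-\zeta)^2/2$ with $\zeta=\pm\sigma$ equally likely. All the original assumptions hold with $L=\mu=1$ and $G=0$, so $B=0$. The update is $\omega^t=(1-\tilde\eta)\omega^{t-1}+\tilde\eta(1+\gamma)\zeta$. For $0<\tilde\eta<1$,
$$\mathbb E\|\nabla R(\omega^t)\|^2=2\,\mathbb E[R(\omega^t)-R^*]\longrightarrow\frac{\tilde\eta(1+\gamma)^2\sigma^2}{2-\tilde\eta}.$$
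At $\gamma=0$ and $\sigma>0$, this limit is positive while $\Gamma_0=0$. Both printed inequalities then fail for every admissible $\alpha$.

**Analysis** The answer to **Q2** is no, and each example exposes one step of the original proof. The first display in the proof of its Lemma 14 omits the term $b_{c,k}$ of (1). Its Lemma 9 bounds $2\sigma^2+2\gamma^2\sigma^2$ by $4\gamma^2\sigma^2$, which requires $\gamma\ge1$ or $\sigma=0$. Where these two steps are valid, Corollary 6(i) recovers the printed inequalities with their original constants.

## 6. Conclusion

The generalization theorem for FedIIR reduces to one coupling and one identity, which also determine its sharp constant. The convergence theorems reduce to decomposition (1) and one linear inequality for the drift. The same decomposition reveals an alignment bias that smaller step-sizes cannot remove.

## A. Related Work

**Out-of-distribution Generalization** Ben-David et al. (2010) bound the change in risk by a variation distance plus a disagreement between labeling functions. Affine combinations of training risks appear in Krueger et al. (2021) and Bellot & van der Schaar (2020), and Guo et al. (2023) adapt the latter argument. Maximal coupling is classical (Lindvall, 1992), and couplings of joint distributions have been used in domain adaptation (Courty et al., 2017). Here a coupling handles both kinds of shift at once.

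**Federated Optimization** The original convergence proof follows the pattern of Karimireddy et al. (2020), and its step-sizes match those of Yang et al. (2021). Wang et al. (2026) analyze FedAvg under weaker noise and heterogeneity conditions, without an alignment penalty. Bounding the drift in terms of itself is a known device, used for sums of squared drifts by Mishchenko et al. (2020), Wang et al. (2020) and Horváth et al. (2022). We apply it to a maximum of root-mean-square norms, where the triangle inequality suffices. The step specific to FedIIR is (1), whose drift term already appears in the proof of Lemma 14 of Guo et al. Using (1) for every estimate is what removes Moral-smoothness and the auxiliary lemmas.

**Biased Updates** Descent with biased directions, and the resulting error floor, are studied by Ajalloeian & Stich (2020). Federated versions appear in Morishita (2026) and Sun & Tao (2026). Our descent step is of this standard kind, and the PL argument is that of Karimi et al. (2016). Kharaghani et al. (2025) observe that variance regularization can move stationary points. Section 5.2 shows that this effect contradicts the printed FedIIR theorems.

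## B. Generalization Analysis

*Proof of Theorem 3.* Fix clients $c,c'$. The minimum of their input densities, taken with respect to the sum of the two input laws, has mass at least $1-\rho$. With probability equal to this mass, draw $X=X'$ from the normalized minimum. Otherwise draw $X,X'$ from the normalized remainders. Using one independent uniform $V\in[0,1]$, set
$$Y=\mathbf 1\{V\le w_c^*(\Phi(X))\},\qquad Y'=\mathbf 1\{V\le w_{c'}^*(\Phi(X'))\}.$$
The pairs $(\Phi(X),Y)$ and $(\Phi(X'),Y')$ have the feature-label laws of the two clients, and they coincide with probability at least $(1-\rho)(1-\mathcal I)$. The loss is a $[0,M]$-valued function of the pair, so
$$\mathcal R_c-\mathcal R_{c'}\le D:=M(\mathcal I+\rho-\mathcal I\rho).$$

Let client $j$ have the largest risk. Since $\pi$ and $\lambda$ both sum to one,
$$\mathcal R_\lambda-\mathcal R=\sum_{c\ne j}(\pi_c-\lambda_c)(\mathcal R_j-\mathcal R_c)\le\sum_{c\ne j}(\pi_c+\nu)D=\big(1-\pi_j+(N-1)\nu\big)D.\qquad\square$$

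## C. Convergence Analysis of FedIIR

### C.1. Progress in One Round

**Lemma 7.** *Under Assumptions B–D and condition (2),*
$$\mathbb E[R(\omega^t)\mid\omega^{t-1}]\le R(\omega^{t-1})-\alpha\tilde\eta\|\nabla R(\omega^{t-1})\|^2+\tilde\eta\,\Gamma .$$

*Proof.* Condition on $\omega=\omega^{t-1}$. Since $p<1/2$, we have $\tau\le1/4$ and $h\le1/2$. Put
$$a=\|\nabla R(\omega)\|,\qquad m=\sqrt{a^2+G^2},\qquad s=\gamma\sigma m+(1+\gamma)\sigma .$$
For a random family $u=(u_c)_{c\in\mathcal C}$, use the $L^2$ norm
$$\|u\|_\star=\Big(\mathbb E\,\frac1C\sum_{c\in\mathcal C}\|u_c\|^2\Big)^{1/2}.$$
A single vector counts as a constant family, and $u_k$ denotes $(u_{c,k})_{c\in\mathcal C}$. Jensen's inequality gives $\|\mathbb E\bar u\|\le\|\bar u\|_\star\le\max_k\|u_k\|_\star$.

**Bounding the terms of (1)** Assumption C gives $\|\bar g\|_\star\le\|g\|_\star\le m$. Also $\|g-\bar g\|_\star\le\|g-\nabla R(\omega)\|_\star\le G$, because a mean minimizes the mean squared distance. Hence
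$$\|b_k\|_\star\le\gamma LG,\qquad \|g+b_k\|_\star\le\kappa m.\tag{4}$$

The noise $\xi_{c,k}$ is the sum of the mini-batch errors in $\nabla R_c$, $\gamma\nabla^2R_c\nabla R_c$ and $-\gamma\nabla^2R_c\,\bar g$. Since $\bar g$ is fixed before any mini-batch is drawn, Assumption D gives $\|\xi_k\|_\star\le s$. Each $\xi_{c,k}$ has mean zero given $\mathcal C$ and all earlier mini-batches. The $CK$ noise terms are therefore orthogonal in $L^2$, and $\|\bar\xi\|_\star\le s/\sqrt{CK}$.

Let $\varepsilon=\max_{k<K}\|e_k\|_\star$, which is finite by induction on $k$. By Assumption B and the triangle inequality,
$$\|e_k\|_\star\le\kappa L\|x_k-\omega\|_\star\le\kappa L\eta_l\sum_{j<k}\|d_j\|_\star\le h(\kappa m+\varepsilon+s).$$
Maximizing over $k$ and using $h\le1/2$ gives $\varepsilon\le2h(\kappa m+s)$.

**Descent** Since $\mathbb E\bar g=\nabla R(\omega)$, averaging (1) gives
$$\|\mathbb E\bar d-\nabla R(\omega)\|\le B+\varepsilon,\qquad \|\bar d\|_\star\le\kappa m+\frac s{\sqrt{CK}}+\varepsilon .$$
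Let $v=\sigma^2(\gamma^2m^2+(1+\gamma)^2)$ be the sum of the squares of the two terms of $s$. Cauchy–Schwarz, with three and four terms respectively, yields
$$\varepsilon^2\le12h^2(\kappa^2m^2+v),\qquad \|\bar d\|_\star^2\le4\Big(\kappa^2m^2+\frac v{CK}+\varepsilon^2\Big).$$
Now use the $L$-smoothness of $R$, the bound $a(B+\varepsilon)\le a^2/2+B^2+\varepsilon^2$, and $1+2\tau\le3/2$:
$$\begin{aligned}
\frac{\mathbb ER(\omega^t)-R(\omega)}{\tilde\eta}
&\le-a^2+a(B+\varepsilon)+\frac\tau2\|\bar d\|_\star^2\\
&\le-\frac{a^2}2+B^2+2\tau\Big(\kappa^2m^2+\frac v{CK}\Big)+\frac32\varepsilon^2\\
&\le-\frac{a^2}2+B^2+pm^2+qv\\
&=-\Big(\frac12-p-q\gamma^2\sigma^2\Big)a^2+\Gamma\ \le\ -\alpha a^2+\Gamma .\qquad\square
\end{aligned}$$

### C.2. Convergence Results

*Proof of Theorem 4.* Let $\delta_t=\mathbb E[R(\omega^t)-R^*]$. Lemma 7 and Assumption E give $\delta_t\le(1-2\alpha\mu\tilde\eta)\delta_{t-1}+\tilde\eta\Gamma$. Iterate, and bound the geometric sum by $1/(2\alpha\mu\tilde\eta)$. $\square$

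*Proof of Theorem 5.* Take expectations in Lemma 7, sum over $t\le T$, use $R\ge R^*$, and divide by $\alpha\tilde\eta T$. The stated step-sizes give $\tau=\sqrt{CK/T}$ and $h^2=\kappa^2/T$. Thus $p,q\to0$, and $\alpha=1/4$ is admissible for large $T$. Substituting into (2) gives the rate. $\square$

*Proof of Corollary 6.* Since $r\ge18h^2$, we have $p\le\eta_l\beta_1$, $4q\le\eta_l\beta_2$ and $q\le\eta_l\beta_3$. These give (2) and the bound on $\Gamma$. In case i), that bound is at most $\Gamma_0$. In case ii), the new constant $\alpha'$ satisfies $\alpha'\le\alpha$ and $\Gamma/\alpha\le\Gamma_0/\alpha'$. Each term in Theorems 4 and 5 is therefore at most its printed counterpart with $\alpha'$. $\square$
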